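# When Random Grouping Cannot Be Beaten: Computational Limits of Worker Grouping in Hierarchical SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical SGD (H-SGD) averages models often within groups of workers and rarely across groups. The grouping affects convergence through the *upward divergence*, the variance of the group-averaged gradients. Wang et al. (2022) showed that a random partition of $n$ workers into $N$ groups has expected upward divergence $\frac{N-1}{n-1}$ times the global divergence, and they recommended choosing groups that make it smaller. We prove that, unless P = NP, no polynomial-time rule can guarantee any constant-factor improvement on this value. This holds even if all gradients are known and the workers can be split into constant-size cells with zero upward divergence. For gradients whose covariance has effective rank at least $n/\Lambda$, we find the exact approximation threshold for two groups as an explicit function of $\Lambda$, with a matching algorithm and NP-hardness proof. Finally, we show that the hardness extends to any number of levels and to the actual limiting error of H-SGD.

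## 1 Introduction

In distributed learning, $n$ workers with losses $F_j$ jointly minimize

$$f(\mathbf w)=\frac1n\sum_{j=1}^nF_j(\mathbf w).$$

Two-level H-SGD places them in $N$ groups. Models are averaged within each group every $I$ steps and globally every $G$ steps.

Wang et al. (2022) split the global gradient divergence $\tilde\epsilon^2$ into an upward part $\epsilon^2$ between groups and a downward part within groups. Their convergence bound multiplies the first by $G^2$ and the second by only $I^2$, so they advise minimizing $\epsilon^2$. They give two reference points. Uniformly random grouping achieves $\mathbb E\epsilon^2=\frac{N-1}{n-1}\tilde\epsilon^2$. The hand-built "group-IID" partition in their experiments achieves $\epsilon^2\approx0$.

How much of this gap can an efficient rule close? Suppose that the rule sees every gradient and is promised that a grouping with $\epsilon^2=0$ exists. We measure its output by the ratio $\rho$ of its upward divergence to that of random grouping. Table 1 summarizes the answers. The parameter $\kappa$ is $n$ divided by the effective rank of the gradient covariance, and $\delta>0$ is arbitrary.

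**Table 1.** The ratio $\rho$ when a solution with $\rho=0$ exists.

| Result | Setting | Achievable | NP-hard to beat |
|---|---|---|---|
| Wang et al. (2022) | any $N$ | $1$ | – |
| Charikar et al. (2011), Zhang (2022) | two parts of any sizes | – | some constant $c>0$ |
| Theorem 1 | any fixed $N$, or a fixed group size $K(\delta)$ | $1$ | $1-\delta$ |
| Theorems 2 and 3 | $N=2$, $\kappa\le\Lambda$ | $1-\theta_2(\Lambda)+\delta$ | $1-\theta_2(\Lambda)-\delta$ |
| Theorems 2 and 3 | even $N$, $\kappa\le\Lambda$, $\Lambda\to\infty$ | $1-\frac{1-o(1)}{2(N-1)\ln\Lambda}$ | $1-\frac{1+o(1)}{2(N-1)\ln\Lambda}$ |

**Main Contributions.**

- We show that the factor $\frac{N-1}{n-1}$ is optimal among polynomial-time rules, including its leading constant. The proof also gives the optimal NP-hardness gap for Euclidean vector balancing.
- We determine the best efficient gain $\theta_2(\Lambda)$ for two groups, and determine the gain asymptotically for every even number of groups.
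- We extend the hardness to multi-level H-SGD and to its limiting error on strongly convex losses.

## 2 Related Works

Building groups that resemble the whole population is also the aim of D-Cliques (Bellet et al. 2022) and of Euclidean anticlustering (Späth 1986; Baumann et al. 2026). Exact anticlustering is known to be NP-hard.

The closest inapproximability results concern discrepancy. The reductions of Charikar et al. (2011) and Zhang (2022) show that it is NP-hard to tell whether $n$ vectors in the unit ball have a zero signed sum or only signed sums of norm at least $c\sqrt n$, for a small constant $c$. Corollary 1 raises $c$ to the optimal $1-\delta$.

Several of our tools come from Boolean quadratic programming.

- Duplicating variables, and decoding labels from an $\ell_1$ bound on linear coefficients, follow Arora et al. (2005).
- Clipped linear rounding is due to Feige and Langberg (2006) and was analyzed by Charikar and Wirth (2004).
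- Khot and O'Donnell (2009) used the Gaussian extremal problem behind $\theta_2$ to prove Unique-Games hardness of Max-Cut-Gain.
- Encoding Smooth Label Cover as a subspace, and the decoding in Appendix C.2, come from Guruswami et al. (2016) and Briët et al. (2017). Bhattiprolu et al. (2022) apply that method to indefinite forms.

Our blocks resemble the partition systems of Feige (1998). Our algorithm uses the conditioning method of Barak et al. (2011) and Raghavendra and Tan (2012), and rescales biases linearly as in Austrin et al. (2016). The new ingredients are a reduction that plants constant-size cells while excluding improvement at every group size, and a rounding lemma that enforces equal sizes without loss.

## 3 H-SGD Setup

An *instance* is a list of rational vectors $g_1,\dots,g_n\in\mathbb R^d$, not all zero, with $\sum_jg_j=0$. They represent the differences $\nabla F_j-\nabla f$. For losses $F_j(\mathbf w)=f(\mathbf w)+\langle g_j,\mathbf w\rangle$, these differences are the same at every $\mathbf w$. The grouping rule then knows the heterogeneity completely.

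An *$N$-grouping* $S$ partitions $[n]$ into sets $\mathcal V_1,\dots,\mathcal V_N$ of equal size. The global and upward divergences are

$$\tilde\epsilon^2=\frac1n\sum_j\|g_j\|^2,\qquad \epsilon^2(S)=\frac1N\sum_{i=1}^N\Big\|\frac Nn\sum_{j\in\mathcal V_i}g_j\Big\|^2 .$$

We call $S$ *perfect* if $\epsilon^2(S)=0$. With step size $\gamma$ and smoothness $L$, the heterogeneity terms in Theorem 1 of Wang et al. (2022) add up to

$$40\gamma^2L^2\big[I^2\tilde\epsilon^2+(G^2-I^2)\,\epsilon^2(S)\big].$$

The proof of their Lemma 1 shows that a uniformly random $S$ satisfies

$$\mathbb E\,\epsilon^2(S)=\frac{N-1}{n-1}\,\tilde\epsilon^2. \tag{1}$$

Let $A=(\langle g_j,g_k\rangle)_{j,k}$ be the Gram matrix, so that $A\mathbf 1=0$. For $N\ge2$ define

$$\rho(S)=\frac{\epsilon^2(S)}{\frac{N-1}{n-1}\tilde\epsilon^2}=\frac{n-1}{n}\cdot\frac N{N-1}\cdot\frac{\sum_i\mathbf 1_{\mathcal V_i}^\top A\mathbf 1_{\mathcal V_i}}{\operatorname{tr}A}. \tag{2}$$

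Finally, let $\kappa=n\|A\|/\operatorname{tr}A$, where $\|A\|$ is the operator norm. Throughout, $Z$ is a standard Gaussian.

## 4 Limits of Grouping for Two-level H-SGD

### 4.1 Optimality of Random Grouping

**Technical Challenge.** Ruling out perfect groupings is not enough, because imperfect ones may still beat random grouping by a constant factor. Moreover, zero-sum sets of constant size can all be listed in polynomial time, so the difficulty must lie in packing them. We construct vectors for which any improvement yields a function of substantial variance that is nearly bounded and lies in a prescribed subspace. An expander forces this variance to be local, and local variance reveals a solution to a Label Cover instance.

**Theorem 1.** *For every $\delta>0$ there is an integer $K$ such that it is NP-hard to distinguish the following cases.*

- *YES: the workers can be partitioned into cells of size $K$, each with $\sum_{j\in\mathrm{cell}}g_j=0$.*
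- *NO: for every $N\ge2$ dividing $n$, every $N$-grouping satisfies $\rho(S)\ge1-\delta$.*

*With the same $K$, one may require $n/K$ to be a multiple of any fixed integer.*

**Remark 1.** In the YES case, merging cells gives a perfect $N$-grouping for every $N$ dividing $n/K$. Fix either the number of groups or the group size $K$. A rule that guarantees $\rho<1-\delta$ whenever a perfect grouping exists would separate the two cases, since $\rho$ is easy to evaluate. So no such polynomial-time rule exists unless P = NP. By repetition, the same holds for the expected ratio of randomized rules unless RP = NP.

**Remark 2.** Pure label skew is already hard. A softmax model with a constant feature has $F_j(\mathbf w)=\log\sum_ke^{w_k}-\langle p_j,\mathbf w\rangle$, where $p_j$ is the label distribution of worker $j$. Take $p_j=\frac1{2d}\mathbf 1-c\,(g_j,-g_j)$ with small $c>0$. This only rescales $A$. A grouping is then perfect exactly when every group has the global label distribution.

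**Corollary 1 (Vector balancing).** *For every $\delta>0$, given $v_1,\dots,v_n$ in the Euclidean unit ball, it is NP-hard to distinguish whether $\min_{z\in\{\pm1\}^n}\|\sum_jz_jv_j\|$ is zero or at least $(1-\delta)\sqrt n$.*

The gap is optimal, since random signs show that this minimum is at most $\sqrt n$.

### 4.2 The Threshold under a Spectral Bound

Efficient rules can gain something when $\kappa$ is bounded. For $\Lambda>1$ define

$$\theta_N(\Lambda)=(\Lambda-1)\sup_{s\ge0}\Big\{\frac{s^2}\Lambda-\mathbb E\operatorname{dist}\big(sZ,[-1,N-1]\big)^2\Big\}. \tag{3}$$

**Lemma 1.** *Each $\theta_N$ is continuous. If $\tau$ satisfies $\Pr(|Z|>\tau)=1/\Lambda$, then for $N=2$ the supremum is attained at $s=1/\tau$, and*

$$\theta_2(\Lambda)=(\Lambda-1)\Big(\sqrt{\tfrac2\pi}\,\frac{e^{-\tau^2/2}}\tau-\frac1\Lambda\Big).$$

*For $\Lambda>2$ we have $\theta_2(\Lambda)\le\theta_N(\Lambda)\le\frac{\Lambda-1}{\Lambda-2}\theta_2(\Lambda/2)$. As $\Lambda\to\infty$, $\theta_N(\Lambda)\sim1/(2\ln\Lambda)$ uniformly in $N$.*

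**Theorem 2.** *Fix $N\ge2$, $\Lambda>1$ and $\delta>0$. Among instances with $\kappa\le\Lambda$, it is NP-hard to distinguish those with a perfect $N$-grouping from those in which every $N$-grouping has*

$$\rho(S)\ge1-\frac{\theta_N(\Lambda)}{N-1}-\delta .$$

**Theorem 3.** *Fix an even $N$, $\Lambda>1$ and $\delta>0$. There is a randomized polynomial-time algorithm that, on every instance with $\kappa\le\Lambda$ that has a perfect $N$-grouping, returns an $N$-grouping with*

$$\mathbb E\rho(S)\le1-\frac{\theta_2(\Lambda)}{N-1}+\delta .$$

**Remark 3.** For two groups, the default in the experiments of Wang et al. (2022), the threshold is exactly $1-\theta_2(\Lambda)$. It tends to $1-2/\pi\approx0.36$ as $\Lambda\to1$. It is approximately $0.56$, $0.77$ and $0.88$ at $\Lambda=2$, $10$ and $100$.

**Remark 4.** For larger even $N$, the algorithm optimizes one bisection and then splits each half at random. By Lemma 1, this obtains a $1-o(1)$ fraction of the gain available to efficient rules as $\Lambda\to\infty$. In effect, optimization replaces $N-1$ in (1) by about $N-1-\frac1{2\ln\Lambda}$.

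## 5 H-SGD with More Than Two Levels

A *hierarchy* is a sequence $S_0,\dots,S_M$ of successively finer groupings, where $S_0$ is a single group and $S_M$ consists of singletons. The periods satisfy $P_1>\dots>P_M$ and $P_{\ell+1}\mid P_\ell$. Every $P_\ell$ steps, models are averaged within the groups of $S_{\ell-1}$. Two-level H-SGD has $(P_1,P_2)=(G,I)$.

Let $q(P)=(P-1)(2P-1)/6$ and

$$\mathcal D=q(P_M)\,\tilde\epsilon^2+\sum_{\ell=1}^{M-1}\big(q(P_\ell)-q(P_{\ell+1})\big)\,\epsilon^2(S_\ell). \tag{4}$$

The next theorem shows that upward divergences can determine the actual error, and not only an upper bound on it. Mangold et al. (2025) give small-step bias expansions for single-level averaging.

**Theorem 4.** *Given an instance, write $\mathbf w=(x,y)\in\mathbb R^d\times\mathbb R$ and set*

$$F_j(x,y)=\tfrac12(\|x\|^2+y^2)+\tfrac14\big(1-e^{-\|x\|^2/2}\big)\sin y+\langle g_j,x\rangle .$$

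*These losses are $\frac12$-strongly convex and $\frac32$-smooth. For H-SGD with exact gradients and any common starting point, the mean model $\bar{\mathbf w}^t$ satisfies*

$$\lim_{T\to\infty}\frac1T\sum_{t<T}\|\nabla f(\bar{\mathbf w}^t)\|=\frac{\gamma^2}8\mathcal D+O(\gamma^3)\qquad(\gamma\to0).$$

*The implied constant depends on the instance and the periods.*

Let $\mathcal D_{\rm rand}$ be the mean of $\mathcal D$ over uniformly random hierarchies with prescribed group sizes.

**Corollary 2.** *Fix $\delta>0$, and prescribe group sizes for $S_1,\dots,S_{M-1}$ that are multiples of $K(\delta)$. It is NP-hard to distinguish instances where some hierarchy has $\mathcal D=q(P_M)\tilde\epsilon^2$ from instances where every hierarchy has $\mathcal D-q(P_M)\tilde\epsilon^2\ge(1-\delta)\big(\mathcal D_{\rm rand}-q(P_M)\tilde\epsilon^2\big)$.*

**Remark 5.** The value $q(P_M)\tilde\epsilon^2$ is that of local SGD with the shortest period, the favorable end of the "sandwich" of Wang et al. (2022). A hierarchy attaining it may exist while efficient rules can guarantee essentially only $\mathcal D_{\rm rand}$. For two levels with group size $K$ and $I\ge2$, the ratio between the two values is of order $1+G^2/(KI^2)$.

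## 6 Conclusion

In the worst case, the random-grouping guarantee for H-SGD is the best that an efficient rule can offer, even when a perfect grouping exists. A spectral bound allows a gain, which we determine exactly for two groups.

The hard instances have dimension growing with $n$, so they do not exclude large gains under low-dimensional heterogeneity. The algorithm of Theorem 3 identifies the threshold but is not designed for practical use. The exact threshold for $N\ge3$ at a fixed $\Lambda$ remains open.

# Appendix

## A Preliminaries

### A.1 Cited Results

**Label Cover** (PCP theorem with Raz 1998; see Feige 1998). The input is a biregular bipartite graph $(U,W,E)$ with degrees $d_U,d_W$, and maps $\pi_e:[R_U]\to[R_W]$. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. For every $\zeta>0$, it is NP-hard to tell whether all edges can be satisfied or at most a $\zeta$ fraction can. The degrees and alphabet sizes depend only on $\zeta$.

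**Smooth Label Cover** (Guruswami et al. 2016, as stated by Briët et al. 2017). The input is a regular graph $(W,E)$ with a map $\pi_{ev}$ on $[R]$ for each edge $e$ and endpoint $v$. An edge $e=\{u,v\}$ is satisfied if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$. For all $\zeta,\mu>0$, it is NP-hard to tell whether all edges can be satisfied or less than a $\zeta$ fraction can. Here $R=R(\zeta,\mu)$, and the instances have three properties:

- Every fiber of $\pi_{ev}$ has size at most $t=t(\zeta)$.
- For each $v$ and $a\ne a'$, at most a $\mu$ fraction of the edges at $v$ have $\pi_{ev}(a)=\pi_{ev}(a')$.
- Any $\eta$ fraction of the vertices spans at least an $\eta^2/2$ fraction of the edges.

**Expanders** (see Hoory et al. 2006). For every $\zeta>0$ there is $D$ such that, on any finite vertex set, one can construct in polynomial time a $D$-regular multigraph on which averaging over neighbors multiplies the variance of any function by at most $\zeta$.

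**Berry–Esseen bound** (see Chen et al. 2011). Let $X_a$ be independent and centered, with total variance $\sigma^2>0$. For every 1-Lipschitz $\Psi$,
$$\Big|\mathbb E\Psi\Big(\sum_aX_a\Big)-\mathbb E\Psi(\sigma Z)\Big|\le C_0\sum_a\mathbb E|X_a|^3/\sigma^2,$$
where $C_0$ is an absolute constant.

### A.2 From Subspaces to Workers

Let $\Omega$ be a finite set, and let $\mathcal H\subseteq\mathbb R^\Omega$ be a rational subspace containing the constants. Let $Q$ be the orthogonal projection onto $\mathcal H^\perp$, and let $\lambda$ be rational.

Create $m_\omega\ge m$ workers as copies of each $\omega\in\Omega$, and write $\omega_j$ for the point that worker $j$ copies. For $z\in\mathbb R^n$, let $h(\omega)$ be the mean of $z$ over the copies of $\omega$. Define $g_j$ as the image of the $j$-th basis vector under the linear map

$$z\mapsto\Big(\big(z_j-h(\omega_j)\big)_{j\in[n]},\ \lambda Qh\Big).$$

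These vectors are rational and computable in polynomial time.

**Lemma A.1.** *The following hold.*

*(a) If $T\subseteq\Omega$ has $\mathbf 1_T\in\mathcal H$, the vectors of all copies of $T$ sum to zero. In particular $\sum_jg_j=0$.*

*(b) $z^\top Az=\big(\|z\|^2-\sum_\omega m_\omega h(\omega)^2\big)+\lambda^2\|Qh\|^2$, and the term in parentheses is nonnegative.*

*(c) $1-1/m\le\|g_j\|^2\le1+\lambda^2/m^2$.*

*Proof.* In (a), both components of the map vanish. In (b), the two terms are the squared norms of the two components. Applying (b) to a basis vector gives $\|g_j\|^2=1-1/m_\omega+\lambda^2Q_{\omega\omega}/m_\omega^2$ with $\omega=\omega_j$, which proves (c). ∎

## B Proofs of Theorem 1 and Corollary 1

### B.1 Construction

Assume $\delta<1$, and take a Label Cover instance with rational $\zeta\le\delta/46$. Disjoint copies make $|W|$ divisible by any fixed integer without changing the value of the instance.

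Place an expander with parameter $\zeta$ on $W$, and let $c(v,i)$, $i\in[D]$, list the neighbors of $v$. The elements of $W$ also serve as *colors*. Each color will become one cell.

A vertex $v\in W$ has *slots* $i\in[D]$, and slot $i$ has color $c(v,i)$. A vertex $u\in U$ has slots $(e,i)$, where $e=(u,v)$ is an edge at $u$ and $i\in[D]$. This slot also has color $c(v,i)$. The block of a vertex consists of all maps from its labels to its slots:

$$\Omega_v=[D]^{R_W},\qquad\Omega_u=(E(u)\times[D])^{R_U},$$

where $E(u)$ is the set of edges at $u$. Let $\Omega$ be the disjoint union of the blocks, and write $\phi_w$ for the restriction of $\phi\in\mathbb R^\Omega$ to $\Omega_w$.

The subspace $\mathcal H$ consists of all $\phi$ with the following properties.

- **(H1)** Each $\phi_w$ is additive: $\phi_w(x)=\sum_a\psi_{w,a}(x_a)$ for some functions $\psi_{w,a}$.
- **(H2)** For $e=(u,v)$ and $y\in\Omega_v$, we have $\phi_v(y)=\phi_u(y^e)$, where $(y^e)_a=(e,y_{\pi_e(a)})$.
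- **(H3)** There is $\chi:W\to\mathbb R$ with $\phi_v(i,\dots,i)=\chi(c(v,i))$ for all $v\in W$ and $i\in[D]$.

It contains the constants, and Gaussian elimination finds a basis in polynomial time.

Give each point of a $U$-block $m$ copies and each point of a $W$-block $Bm$ copies. Choose the constant integer $B$ so that at most a $\zeta$ fraction of the workers come from $U$-blocks. Set

$$K=m\Big(B|\Omega_v|+\frac{d_W}{d_U}|\Omega_u|\Big),\qquad\lambda=\Big\lceil\sqrt{Kd_U}/\zeta\Big\rceil .$$

Then $n=K|W|$. Since $\lambda^2=O(m)$, we can fix a constant $m\ge1/\zeta$ with $\lambda^2/m^2\le\zeta$. Thus $K$ depends only on $\delta$, and $\|g_j\|^2\le1+\zeta$.

### B.2 The YES Case

Let $\ell$ satisfy all edges. Give each $x\in\Omega_w$ the color of the slot $x_{\ell(w)}$.

The indicator of a color class depends on one coordinate in each block, so (H1) holds. Since $(y^e)_{\ell(u)}=(e,y_{\ell(v)})$, (H2) holds. Property (H3) holds with $\chi$ the indicator of that color. By Lemma A.1(a), the workers of each color have zero sum.

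Each color occurs in $D$ slots of $W$-vertices and $Dd_W$ slots of $U$-vertices. Such slots contribute $|\Omega_v|/D$ and $|\Omega_u|/(Dd_U)$ points respectively. Hence each color has exactly $K$ workers.

### B.3 The NO Case

We first prove that every $z\in\{\pm1\}^n$, with mean $\bar z$, satisfies

$$z^\top Az\ge n\,(1-\bar z^2-22\zeta). \tag{B.1}$$

Let $h\in[-1,1]^\Omega$ be the vector of means of $z$ over copies, and let $\phi=h-Qh\in\mathcal H$. If $\lambda^2\|Qh\|^2\ge n$, then (B.1) follows from Lemma A.1(b).

Otherwise, put $r_w=\max_{\Omega_w}|h-\phi|$. Then $\sum_wr_w^2\le n/\lambda^2\le\zeta^2|W|/d_U\le\zeta^2\min(|U|,|W|)$. Therefore

$$\mathbb E_{u\in U}r_u^2\le\zeta^2,\qquad\mathbb E_{v\in W}r_v^2\le\zeta^2,\qquad|\phi_w|\le1+r_w. \tag{B.2}$$

**Variance within the $W$-blocks.** Let $o_{w,a}=\frac12(\max\psi_{w,a}-\min\psi_{w,a})$. The coordinates of a point in a block can be chosen independently, so

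$$\sum_ao_{w,a}=\tfrac12(\max\phi_w-\min\phi_w)\le1+r_w .$$

Fix $e=(u,v)$. Changing only $y_b$ in (H2) gives

$$\psi_{v,b}(i)-\psi_{v,b}(i')=\sum_{a\in\pi_e^{-1}(b)}\big[\psi_{u,a}(e,i)-\psi_{u,a}(e,i')\big].$$

Hence $o_{v,b}\le\sum_{a\in\pi_e^{-1}(b)}o_{u,a}$. Under the uniform measure on $\Omega_v$,

$$\operatorname{Var}\phi_v=\sum_b\operatorname{Var}\psi_{v,b}\le\sum_bo_{v,b}^2\le\sum_ao_{u,a}\,o_{v,\pi_e(a)} .$$

Label the vertices independently, giving $w$ the label $a$ with probability at least $o_{w,a}/(1+r_w)$. If $p_e$ is the probability that $e$ is satisfied, then

$$\operatorname{Var}\phi_v\le(1+r_u)(1+r_v)p_e\le p_e+r_u+r_v+r_ur_v .$$

Now average over edges. We have $\mathbb E_ep_e\le\zeta$, and each endpoint is uniform on its side. By (B.2) and Cauchy–Schwarz,

$$\mathbb E_v\operatorname{Var}\phi_v\le4\zeta. \tag{B.3}$$

**Variance between the $W$-blocks.** By (H1) and (H3), the mean of $\phi_v$ is $\mathbb E_i\phi_v(i,\dots,i)=\mathbb E_i\chi(c(v,i))$. Regularity of the expander gives

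$$\mathbb E\chi^2=\mathbb E_{v,i}\,\phi_v(i,\dots,i)^2\le\mathbb E_v(1+r_v)^2\le4 .$$

By expansion, the block means have variance at most $4\zeta$.

**Combining the bounds.** Together with (B.3), this shows that $\phi$ has variance at most $8\zeta$ on the union of the $W$-blocks. The variance of $h$ there is at most $2\cdot8\zeta+2\mathbb E_vr_v^2\le18\zeta$.

The $U$-blocks hold at most a $\zeta$ fraction of the workers, and $|h|\le1$. Measuring deviations from the mean of $h$ on the $W$-blocks, we find that $h(\omega_j)$ has variance at most $18\zeta+4\zeta$ for a uniform worker $j$. Its mean is $\bar z$, so $\frac1n\sum_\omega m_\omega h(\omega)^2\le\bar z^2+22\zeta$. Lemma A.1(b) now gives (B.1).

### B.4 Obtaining the Final Result

Given any $N$-grouping, let $z=\sum_i\xi_i\mathbf 1_{\mathcal V_i}$ with independent uniform signs $\xi_i$. Then $\mathbb E\bar z^2=1/N$, and (B.1) gives

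$$\sum_i\mathbf 1_{\mathcal V_i}^\top A\mathbf 1_{\mathcal V_i}=\mathbb Ez^\top Az\ge n\Big(1-\frac1N-22\zeta\Big).$$

Substitute this into (2), using $n\ge1/\zeta$ and $\operatorname{tr}A\le(1+\zeta)n$:

$$\rho(S)\ge\frac{(1-\zeta)(1-44\zeta)}{1+\zeta}\ge1-46\zeta\ge1-\delta .$$

This proves Theorem 1. ∎

For Corollary 1, take $n/K$ even and append to every $g_j$ the same rational coordinate in $[n^{-1/2},2n^{-1/2}]$. In the YES case, giving each sign to half of the cells produces a zero sum. In the NO case, the new coordinate adds at least $n\bar z^2$ to (B.1), so every signed sum has squared norm at least $(1-22\zeta)n$. The vectors have squared norm at most $1+5\zeta$. Divide them by $1+3\zeta$ and take $\zeta$ small. ∎

## C Proofs for the Spectral Threshold

### C.1 Proof of Lemma 1

The supremum in (3) is a finite convex function of $1/\Lambda\in(0,1)$, so it is continuous.

For $N=2$, Gaussian integration by parts shows that the expression in braces has derivative $2s\big(1/\Lambda-\Pr(|sZ|>1)\big)$. The maximum is therefore at $s=1/\tau$. The closed form follows from

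$$\mathbb E(|Z|-\tau)_+^2=(1+\tau^2)\Pr(|Z|>\tau)-\tau\sqrt{2/\pi}\,e^{-\tau^2/2}.$$

The expected squared distance to $[-1,N-1]$ lies between one half of that to $[-1,1]$ and all of it. This gives both comparison inequalities.

Finally, $\Pr(|Z|>\tau)=\sqrt{2/\pi}\,\tau^{-1}e^{-\tau^2/2}\big(1-\tau^{-2}+O(\tau^{-4})\big)$. Hence $\theta_2(\Lambda)\sim\tau^{-2}\sim1/(2\ln\Lambda)$. ∎

### C.2 Proof of Theorem 2

**Construction.** Choose $\Lambda'\in(1,\Lambda)$ to be the square of a rational, and choose small $\beta,\eta>0$. Set, in this order,

$$k_1=\frac{16N^2}{\beta^2},\qquad\zeta=\frac{\eta^2}{4k_1^2},\qquad k_2=\frac{64N^2t(\zeta)^2}{\beta^2},\qquad\mu=\frac{\eta^2}{4k_2^2}.$$

Take a Smooth Label Cover instance with these parameters, and let $\Omega=W\times[N]^R$. Let $\mathcal H$ be spanned by the constants and the functions $\phi(v,x)=\sum_a\psi_{v,a}(x_a)$ in which every $\psi_{v,a}:[N]\to\mathbb R$ has mean zero and

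$$\sum_{a\in\pi_{eu}^{-1}(b)}\psi_{u,a}=\sum_{a\in\pi_{ev}^{-1}(b)}\psi_{v,a}\qquad\text{for all }e=\{u,v\}\text{ and }b. \tag{C.1}$$

Apply Appendix A.2 with $m$ copies of each point, where $m$ is a large perfect square, and $\lambda^2=\Lambda'm$. By Lemma A.1, $\|A\|\le\Lambda'$ and $1-1/m\le\operatorname{tr}A/n\le1+\Lambda'/m$. So $\kappa\le\Lambda$ for large $m$.

**The YES case.** Given a satisfying labeling $\ell$, put the copies of $(v,x)$ in group $x_{\ell(v)}$. The groups have equal size and their indicators lie in $\mathcal H$. The grouping is therefore perfect.

**The NO case.** Fix a group $\mathcal V_i$ of any $N$-grouping, and let $z=N\mathbf 1_{\mathcal V_i}-\mathbf 1$. Then $\|z\|^2=n(N-1)$. The means $h$ over copies take values in $J=[-1,N-1]$ and average to zero. Hence $\phi=h-Qh$ has no constant part. Lemma A.1(b) gives

$$\frac{z^\top Az}n=N-1-\mathbb E_v\Gamma_v,\qquad\Gamma_v=\mathbb E_x\big[h(v,x)^2-\Lambda'\big(h(v,x)-\phi(v,x)\big)^2\big].$$

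Below, norms of functions are $L^2$ norms under the uniform probability measure. Let $\sigma_v^2=\|\phi(v,\cdot)\|^2=\sum_a\|\psi_{v,a}\|^2$. We always have $\Gamma_v\le N^2$. There are three kinds of vertices.

*Case 1: $\sigma_v\ge2N$.* Then $\|(h-\phi)(v,\cdot)\|\ge N$, so $\Gamma_v\le0\le\theta_N(\Lambda')$.

*Case 2: $\max_a\|\psi_{v,a}\|\le\beta$.* The function $\Psi(p)=\max_{x\in J}\big(2\Lambda'xp-(\Lambda'-1)x^2\big)$ is $2\Lambda'N$-Lipschitz. Completing the square with $y=\Lambda'p/(\Lambda'-1)$ gives

$$\max_{x\in J}\big[x^2-\Lambda'(x-p)^2\big]=\Psi(p)-\Lambda'p^2=(\Lambda'-1)\Big[\frac{y^2}{\Lambda'}-\operatorname{dist}(y,J)^2\Big].$$

Thus $\Gamma_v\le\mathbb E_x\Psi(\phi(v,x))-\Lambda'\sigma_v^2$. Each summand of $\phi(v,x)$ is bounded by $\sqrt N\beta$. The Berry–Esseen bound lets us replace $\phi(v,x)$ by $\sigma_vZ$, and (3) then yields

$$\Gamma_v\le\theta_N(\Lambda')+2C_0\Lambda'N^{3/2}\beta .$$

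*Case 3: all other vertices.* Call these *heavy*. Suppose that they form at least an $\eta$ fraction of $W$. For heavy $v$ define

$$L_v=\{a:\|\psi_{v,a}\|\ge\beta/2\},\qquad L'_v=\{a:\|\psi_{v,a}\|\ge\beta/(4t)\}.$$

Since $\sigma_v<2N$, we have $|L_v|\le k_1$ and $|L_v'|\le k_2$. At least an $\eta^2/2$ fraction of the edges join two heavy vertices. At most a $\mu k_2^2=\eta^2/4$ fraction have a heavy endpoint $v$ where $\pi_{ev}$ is not injective on $L'_v$.

Take a remaining edge $e=\{u,v\}$ between heavy vertices. Choose $a$ with $\|\psi_{u,a}\|>\beta$, and let $b=\pi_{eu}(a)$. All other labels in this fiber lie outside $L_u'$, so the left side of (C.1) has norm at least $3\beta/4$. On the right side, the labels outside $L'_v$ contribute at most $\beta/4$, and at most one label lies in $L'_v$. Such a label must therefore exist and belong to $L_v$.

Labeling each heavy $v$ uniformly from $L_v$ thus satisfies an expected fraction at least $\eta^2/(4k_1^2)=\zeta$ of the edges. This is a contradiction, so fewer than $\eta|W|$ vertices are heavy.

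Combining the cases, every group satisfies

$$\frac{N^2}n\mathbf 1_{\mathcal V_i}^\top A\mathbf 1_{\mathcal V_i}=\frac{z^\top Az}{n}\ge N-1-\theta_N(\Lambda')-2C_0\Lambda'N^{3/2}\beta-\eta N^2 .$$

Insert this into (2). The theorem follows by taking $\Lambda'$ close to $\Lambda$, then $\beta$ and $\eta$ small, and then $m$ large. ∎

### C.3 A Rounding Lemma

Write $\theta=\theta_2(\Lambda)$ and $\alpha=(1-1/\Lambda)/\tau$. Since $\alpha=\Pr(|Z|\le\tau)/\tau$, we have $\alpha<\sqrt{2/\pi}$.

The next lemma rounds a biased Gaussian into $[-1,1]$ while preserving its mean. The error is no larger than in the unbiased case. This is what allows exactly equal groups at no cost.

**Lemma C.1.** *There is $r_0=r_0(\Lambda)$ with the following property. For each $\beta\in[-1,1]$, with $\sigma=\sqrt{1-\beta^2}$, there is $h_\beta:\mathbb R\to[-1,1]$ such that $e=h_\beta(Z)-\alpha(\beta+\sigma Z)$ satisfies*

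$$\mathbb Ee=\mathbb E[eZ]=0,\qquad\mathbb Ee^2\le\frac{\alpha^2-\theta}{\Lambda-1},\qquad\operatorname{Var}h_\beta(Z)\le r_0\sigma .$$

*Proof.* Let $H(p)=\max_{|x|\le1}(xp-x^2/2)=\frac12\big(p^2-\operatorname{dist}(p,[-1,1])^2\big)$. Its derivative $H'$ clips its argument to $[-1,1]$. Put $\Phi(\mu,\nu)=\mathbb EH(\mu+\nu Z)$, which is convex and even in each argument. We claim that

$$\Phi(\mu,\nu)\ge\Phi(0,r),\qquad r=\sqrt{\mu^2+\nu^2}. \tag{C.2}$$

Move along the arc $\nu=\sqrt{r^2-\mu^2}$ for $0\le\mu<r$. By Gaussian integration by parts, the derivative of $\Phi$ with respect to $\mu$ along the arc is

$$\mathbb EH'(\mu+\nu Z)-\mu\,\mathbb EH''(\mu+\nu Z)=\int_0^\mu k(s)\,ds-\mu k(\mu),$$

where $k(s)=\Pr(|s+\nu Z|\le1)$. Since $k$ is nonincreasing on $[0,\infty)$, the derivative is nonnegative. This proves (C.2).

Now maximize $\Xi(\mu,\nu)=\alpha\beta\mu+\alpha\sigma\nu-\Phi(\mu,\nu)$. By (C.2) and $H(p)\ge|p|-\frac12$,

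$$\Xi(\mu,\nu)\le\alpha r-\Phi(0,r)\le\tfrac12-\big(\sqrt{2/\pi}-\alpha\big)r .$$

Since $\Xi(0,0)=0$, a maximizer exists and has $r\le r_0:=\frac12\big(\sqrt{2/\pi}-\alpha\big)^{-1}$. At this maximizer, set $h_\beta(Z)=H'(\mu+\nu Z)$. Stationarity gives $\mathbb Eh_\beta=\alpha\beta$ and $\mathbb E[h_\beta Z]=\alpha\sigma$, which is the first assertion.

The identity $H(p)=pH'(p)-H'(p)^2/2$ now gives

$$\mathbb Eh_\beta^2=2\,\Xi(\mu,\nu)\le\max_{r\ge0}\big[2\alpha r-2\Phi(0,r)\big].$$

The function in brackets is concave. Its derivative $2\alpha-2r\Pr(|rZ|\le1)$ vanishes at $r=1/\tau$. By Lemma 1, its value there is

$$\frac{2\alpha}\tau-\frac1{\tau^2}+\frac1{\Lambda\tau^2}-\frac\theta{\Lambda-1}=\frac{\Lambda\alpha^2-\theta}{\Lambda-1}.$$

Since $\mathbb Ee^2=\mathbb Eh_\beta^2-\alpha^2$, the second assertion follows.

Finally, clipping satisfies $(H'(p)-H'(p'))^2\le(p-p')(H'(p)-H'(p'))$. Applied to two independent copies of $\mu+\nu Z$, this gives $\operatorname{Var}h_\beta\le\nu\alpha\sigma\le r_0\sigma$. ∎

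### C.4 Proof of Theorem 3

Rescale so that $\operatorname{tr}A=n$ and $\|A\|\le\Lambda$. Fix a small $\eta>0$. We may assume that $n$ is large, since otherwise exhaustive search finds a perfect grouping. Because $N$ is even, a perfect bisection exists.

**Step 1: Relaxation and conditioning.** Solve the sum-of-squares relaxation of degree $2\lceil1/\eta\rceil+4$ for minimizing $s^\top As+(\sum_js_j)^2$ over $\{\pm1\}^n$. Its value is zero. Let $\beta$ and $C\succeq0$ be the mean and covariance of the resulting pseudo-distribution, so $C_{jj}=1-\beta_j^2=:\sigma_j^2$.

Conditioning on $s_k$ uses two degrees. On average over the two values of $s_k$, it lowers $C_{jj}$ by $C_{jk}^2/C_{kk}\ge C_{jk}^2$. So if $\mathbb E_{j,k}C_{jk}^2>\eta$, some choice of $k$ and of a value lowers $\mathbb E_jC_{jj}\in[0,1]$ by more than $\eta$. After at most $1/\eta$ such steps, $\mathbb E_{j,k}C_{jk}^2\le\eta$.

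The objective is a sum of squares, so its value stays zero under conditioning. Hence

$$A\beta=0,\qquad\langle A,C\rangle=0,\qquad\sum_j\beta_j=0 .$$

**Step 2: Gaussian rounding.** Draw $\xi\sim\mathcal N(0,C)$. Set $Z_j=\xi_j/\sigma_j$, using an independent Gaussian when $\sigma_j=0$. Let $x_j=h_{\beta_j}(Z_j)$, and write $x=\alpha(\beta+\xi)+e$.

Almost surely $A(\beta+\xi)=0$, so $x^\top Ax\le\Lambda\|e\|^2$. Also $\mathbb Ex_j^2=\alpha^2+\mathbb Ee_j^2$. Define

$$\mathcal R(x)=x^\top Ax+\sum_jA_{jj}(1-x_j^2).$$

Since $A_{jj}\le\Lambda$ and $\sum_j(\Lambda-A_{jj})=(\Lambda-1)n$, Lemma C.1 gives

$$\mathbb E\mathcal R(x)\le n(1-\alpha^2)+\sum_j(\Lambda-A_{jj})\,\mathbb Ee_j^2\le n(1-\theta). \tag{C.3}$$

**Step 3: Exact balance.** The mean $\bar x$ of the coordinates has expectation zero. Let $\varrho_{jk}$ be the correlation of $Z_j$ and $Z_k$. Hermite expansion and Lemma C.1 give

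$$|\operatorname{Cov}(x_j,x_k)|\le|\varrho_{jk}|\sqrt{\operatorname{Var}x_j\operatorname{Var}x_k}\le r_0|\varrho_{jk}|\sqrt{\sigma_j\sigma_k}\le r_0|C_{jk}|^{1/2}.$$

Hence $\mathbb E\bar x^2\le r_0\eta^{1/4}$.

Put $x'=(x-\bar x\mathbf 1)/(1+|\bar x|)$. It lies in $[-1,1]^n$, sums to zero, and satisfies $|x_j'-x_j|\le2|\bar x|$. Because $A\mathbf 1=0$, we have $\mathcal R(x')\le\mathcal R(x)+4n|\bar x|$.

Draw independent signs $z_j$ with means $x'_j$. Given $x'$, we have $\mathbb Ez^\top Az=\mathcal R(x')$ and $\mathbb E|\sum_jz_j|\le\sqrt n$. Flip $\frac12|\sum_jz_j|$ of the majority signs to obtain a balanced vector $z'$. Then $\mathbb E\|z'-z\|^2\le2\sqrt n$. By (C.3) and the triangle inequality,

$$\big(\mathbb Ez'^\top Az'/n\big)^{1/2}\le\big(1-\theta+4r_0^{1/2}\eta^{1/8}\big)^{1/2}+\big(2\Lambda/\sqrt n\big)^{1/2}.$$

By (2), the bisection $S'$ defined by $z'$ has $\mathbb E\rho(S')\le1-\theta+\delta/2$ for small $\eta$ and large $n$.

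**Step 4: Refinement.** Split each half uniformly into $N/2$ groups. Applying (1) within each half gives

$$\mathbb E[\epsilon^2(S)\mid S']=\epsilon^2(S')+\frac{N-2}{n-2}\big(\tilde\epsilon^2-\epsilon^2(S')\big).$$

Equivalently,

$$\mathbb E[\rho(S)\mid S']=1-\frac{1-\rho(S')}{N-1}\cdot\frac{n-N}{n-2}.$$

This gives the claimed bound for large $n$.

**Precision.** Exact solutions are not needed. Every conditioning in Step 1 can use an index with $\mathbb E_jC_{jk}^2>\eta$. Then $C_{kk}>\eta$, so both values have pseudo-probability at least $\eta/4$. A relaxation solution of value at most $1$ therefore keeps value $O_\eta(1)$, which changes the bounds on $\rho$ by $o(1)$. The maximization in Lemma C.1 is over a fixed compact set, and approximating each $x_j$ to a small constant accuracy changes $\mathcal R(x)/n$ by a correspondingly small amount. ∎

## D Proofs for the Multi-Level Case

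### D.1 Proof of Theorem 4

In the Hessian of $\frac14(1-e^{-\|x\|^2/2})\sin y$, the block-diagonal and off-diagonal parts each have norm at most $\frac14$. This gives the convexity and smoothness constants. Near the origin,

$$\nabla f(\mathbf w)=\mathbf w+\big(\tfrac14yx,\ \tfrac18\|x\|^2\big)+O(\|\mathbf w\|^3). \tag{D.1}$$

**The limiting orbit.** For $\gamma\le2/3$, each gradient step contracts by $1-\gamma/2$, and averaging is nonexpansive. So the map $\mathcal T$ from one global model to the next is a contraction. The iterates converge to the $P_1$-periodic orbit through its fixed point $\mathbf w^\circ$.

During a round started at distance $O(\gamma)$ from the origin, all local models are $O(\gamma)$. Since $\sum_jg_j=0$, (D.1) gives

$$\bar{\mathbf w}^{t+1}=\bar{\mathbf w}^t-\frac\gamma n\sum_j\nabla f(\mathbf w_j^t)=(1-\gamma)\bar{\mathbf w}^t+O(\gamma^3). \tag{D.2}$$

Hence $\mathcal T(0)=O(\gamma^3)$ and $\|\mathbf w^\circ\|\le2\|\mathcal T(0)\|/\gamma=O(\gamma^2)$. On the periodic orbit, (D.2) then gives $\bar{\mathbf w}^t=\mathbf w^\circ+O(\gamma^3)$.

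**The spread of the local models.** Let $\Pi_\ell$ replace each worker's vector by the mean over its group in $S_\ell$. On the orbit, $y_j^t=O(\gamma^2)$ and

$$x_j^t=-\gamma\sum_{\ell=1}^M(t\bmod P_\ell)\,\big((\Pi_\ell-\Pi_{\ell-1})g\big)_j+O(\gamma^2).$$

This follows by induction over one period. A gradient step adds $-\gamma(g_j,0)+O(\gamma^2)$, and averaging over $S_{\ell-1}$ removes exactly the terms $\ell,\dots,M$.

The projections $\Pi_\ell-\Pi_{\ell-1}$ are mutually orthogonal, and $(t\bmod P)^2$ has time average $q(P)$. Therefore

$$\frac1{nP_1}\sum_{t<P_1}\sum_j\|x_j^t\|^2=\gamma^2\sum_{\ell=1}^Mq(P_\ell)\big(\epsilon^2(S_\ell)-\epsilon^2(S_{\ell-1})\big)+O(\gamma^3)=\gamma^2\mathcal D+O(\gamma^3).$$

**Obtaining the final result.** Summing (D.2) over a period gives $\sum_{t<P_1}\sum_j\nabla f(\mathbf w_j^t)=0$. Substituting (D.1) yields $\mathbf w^\circ=-(0,\gamma^2\mathcal D/8)+O(\gamma^3)$. So $\|\nabla f(\bar{\mathbf w}^t)\|=\gamma^2\mathcal D/8+O(\gamma^3)$ at every point of the orbit. ∎

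### D.2 Proof of Corollary 2

Use the instances of Theorem 1, with $n$ divisible by the prescribed group sizes. In the YES case, build every group at levels $1,\dots,M-1$ from whole cells. Then the sum in (4) vanishes.

In the NO case, every hierarchy has $\rho(S_\ell)\ge1-\delta$ at all these levels at once. The coefficients in (4) are positive, and each level of a uniformly random hierarchy is a uniformly random grouping. Comparing the two sums term by term gives the claim. ∎
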